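\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumerate}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}

\def\Real{\mathbb{R}}
\def\AC{\mathcal{A}}
\def\EC{\mathcal{E}}
\def\Ncut{\mathsf{Ncut}}
\def\OPT{\mathsf{OPT}}
\def\Split{\mathsf{Split}}
\def\Trim{\mathsf{Trim}}
\def\tr{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Clustering without a Gap Assumption:\\
An $O(\log^{3/4} n)$ Approximation for $k$-Way Conductance,\\
Normalized Cut and Small-Set Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering looks for $k$ groups of nodes that have low conductance.
It is known to succeed on well-clustered graphs, which satisfy a gap assumption.
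We study how well such groups can be found in an arbitrary graph with $n$ nodes.
The known approximation ratios for problems of this kind are $O(\sqrt{\log n \log k})$ and $O(\log n)$,
and both are of order $\log n$ when $k$ is large.
We obtain the ratio $O(\min\{\sqrt{\log n \log k},\ \log^{3/4} n\})$ in polynomial time, with exactly $k$ groups.
It holds for the largest conductance among $k$ disjoint sets and for the normalized cut of Shi and Malik (2000).
We also obtain the ratio $O(\log^{3/4} n)$ for small-set expansion and balanced partitioning,
when the size bound may be exceeded by a factor of $1+\epsilon$.
The algorithms round a semidefinite program with the heat kernel of a reweighted Laplacian.
\end{abstract}

\section{Introduction}

A clustering algorithm for graphs receives a graph $G$ and an integer $k$,
and it should return $k$ groups of nodes, each joined to the rest by relatively few edges.
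Conductance is the usual measure of this property.
Spectral clustering was proposed by Shi and Malik \cite{Shi00} as a heuristic for minimizing
the sum of the $k$ conductances, which is called the normalized cut.
It embeds the nodes by means of Laplacian eigenvectors and then groups the resulting points.

Peng et al.\ \cite{Pen17} proved that the heuristic works if the $(k+1)$th eigenvalue of the normalized Laplacian
is much larger than the optimal conductance.
The required gap was lowered by Kolev and Mehlhorn \cite{Kol16}, by Mizutani \cite{Miz19},
and, for clusters of similar sizes, by Macgregor and Sun \cite{Mac22}.
Behind this line of work is a more basic question:
how close to the best $k$ clusters can an efficient algorithm come when no gap is assumed?

Eigenvalues answer it only in part.
The higher-order Cheeger inequality of Lee et al.\ \cite{Lee14}, recently made sharp by Li \cite{Li26},
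loses a square root of the conductance.
For $k=2$, Arora et al.\ \cite{Aro09} avoided this loss and achieved the approximation ratio $O(\sqrt{\log n})$.
For general $k$, Louis and Makarychev \cite{Lou14} achieved $O(\sqrt{\log n\log k})$, with $(1-\epsilon)k$ clusters in place of $k$.
The same ratio is known for finding one cluster that occupies a $1/k$ fraction of the graph \cite{Ban14}
and for dividing the graph into $k$ balanced parts \cite{Kra09}.
When $k$ is a power of $n$, it is no better than the ratio $O(\log n)$
that R\"acke's tree decompositions \cite{Rac08} give for cut problems.

This paper makes two contributions, which are collected in Theorem \ref{Theo: Main}.
First, we bring the ratio for all of these problems down to $O(\log^{3/4} n)$.
To our knowledge, no ratio $o(\log n)$ valid for all $k$ was known for any of them.
Second, we remove the loss in the number of clusters.
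This yields true approximation algorithms for the normalized cut
and for the largest conductance among $k$ disjoint sets.

Section \ref{Sec: Preliminaries} fixes the notation, and Section \ref{Sec: Overview} describes the problems and the embedding maps.
Section \ref{Sec: Analysis} states the main theorem and derives it from three auxiliary theorems.
They rest on a structure theorem, presented in Section \ref{Sec: Structure}.
The remaining proofs occupy Sections \ref{Sec: Auxiliary} and \ref{Sec: Proof of structure}.

\section{Preliminaries} \label{Sec: Preliminaries}

The graph $G=(V,E)$ is undirected and unweighted, with $n\ge 3$ nodes, none of them isolated.
For a function $w$ on nodes, $w(S)$ means $\sum_{v\in S}w(v)$.
We write $\mu(v)$ for the degree of $v$ in $G$, even when we work in a subgraph, and call $\mu(S)$ the volume of $S$.
For $S\subseteq U\subseteq V$, let $E(U)$ be the set of edges inside $U$,
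and let $\partial_U(S)$ be the number of edges between $S$ and $U\setminus S$.
We abbreviate $\partial_V$ to $\partial$.
The {\it conductance} of a nonempty set $S$ is $\phi(S)=\partial(S)/\mu(S)$.
Logarithms are natural unless a base is shown. For $m>0$, put
\[
 \alpha(m)=\sqrt{\log n}\cdot\min\bigl\{\sqrt{\log (m+2)},\ \log^{1/4} n\bigr\}.
\]
Subscripts on $O$ and $C$ show the parameters on which a constant depends.

When we say that an object {\it can be found},
we mean that a randomized algorithm always outputs it and runs in expected polynomial time.
As is customary, convex programs, matrix exponentials and Gaussian samples are treated as exactly computable.

We quote two results. The first is the single-scale form of the theorem of Arora et al.\ \cite{Aro09}.

\begin{fact}[\cite{Cha08}; see also Section 3 of \cite{Aro08}] \label{Fact: ARV}
 There is a constant $C_0$ with the following property.
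 Let $X$ be a set of at most $n$ points in Euclidean space on which $d(x,y)=\|x-y\|^2$ is a metric, and let $\Delta>0$.
 Then there is a map $\psi$ from $X$ to a Euclidean space such that $\|\psi(x)-\psi(y)\|\le d(x,y)$ for all $x,y$, and
 $\|\psi(x)-\psi(y)\|\ge \Delta/(C_0\sqrt{\log n})$ whenever $d(x,y)\ge\Delta$.
\end{fact}

\begin{fact}[Kirszbraun \cite{Kir34}] \label{Fact: Kirszbraun}
 A $K$-Lipschitz map from a subset of one Euclidean space to another Euclidean space
 has a $K$-Lipschitz extension to the whole space.
\end{fact}

\section{Overview of Clustering Problems and Embedding Maps} \label{Sec: Overview}

\subsection{Clustering Problems}

For $1\le k\le n$, the {\it $k$-way conductance} and the {\it normalized cut} are
\[
 \rho_k=\min_{S_1,\ldots,S_k\ \text{disjoint}}\ \max_i\phi(S_i)
 \qquad\text{and}\qquad
 \Ncut_k=\min_{S_1,\ldots,S_k\ \text{partition of }V}\ \sum_{i=1}^k\phi(S_i),
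\]
where all the sets are nonempty.
The quantity $\rho_k$ is the one in the higher-order Cheeger inequality.
The quantities $\phi_k(G)$ and $\bar\phi_k(G)$ in the gap assumptions of \cite{Miz19} are defined through partitions,
and they satisfy $\phi_k(G)\ge\rho_k$ and $\bar\phi_k(G)\ge\Ncut_k/k$.
In any $k$-way partition, the $j$th smallest conductance is at least $\rho_j$. Hence,
\begin{equation} \label{Exp: Ncut}
 \rho_1+\cdots+\rho_k\le\Ncut_k .
\end{equation}

Two further problems prescribe the size $s$ of the clusters instead of their number.
{\it Small-set expansion} asks for a set of least conductance among the nonempty sets of volume at most $s$.
{\it Balanced partitioning} asks for a partition into parts of at most $s$ nodes that cuts the fewest edges.
We assume that $s$ is large enough for a feasible solution to exist.

\subsection{Embedding Maps}

We replace the eigenvector embedding by the solution of a semidefinite program.
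A map $F$ from $U\subseteq V$ to a Euclidean space is {\it admissible}
if the squared distance satisfies the triangle inequality on $F(U)\cup\{0\}$.
The triangles containing the origin give
\begin{equation} \label{Exp: Origin}
 \ip{F(u)}{F(v)}\ge0
 \quad\text{and}\quad
 \bigl|\,\|F(u)\|^2-\|F(v)\|^2\bigr|\le\|F(u)-F(v)\|^2 .
\end{equation}
The {\it energy} of $F$, and the {\it mass} of a set $A$ with respect to node weights $w$, are
\[
 \EC_U(F)=\sum_{\{u,v\}\in E(U)}\|F(u)-F(v)\|^2
 \quad\text{and}\quad
 w_F(A)=\sum_{v\in A}w(v)\|F(v)\|^2 .
\]
Admissibility, energy and mass are all linear in the Gram matrix of $F$.
The programs that we use are essentially those of \cite{Ban14,Lou14}. The improvement comes from the rounding.

\section{Analysis of the Algorithm} \label{Sec: Analysis}

The following is the main result.

\begin{theo} \label{Theo: Main}
 Let $G$ be any graph, let $2\le k\le n$, and fix $\epsilon>0$. Each of the following can be found.
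 \begin{enumerate}[{\normalfont (a)}]
  \item Disjoint nonempty sets $A_1,\ldots,A_k$ with $\max_i\phi(A_i)\le O(\alpha(k))\cdot\rho_k$.
  \item A partition into nonempty sets $A_1,\ldots,A_k$ with $\sum_i\phi(A_i)\le O(\alpha(k))\cdot\Ncut_k$.
  \item Given $s$, a set of volume at most $(1+\epsilon)s$ whose conductance is at most
        $O_\epsilon(\log^{3/4}n)$ times the optimum of small-set expansion.
  \item Given $s$, a partition into parts of at most $(1+\epsilon)s$ nodes whose number of cut edges is at most
        $O_\epsilon(\log^{3/4}n)$ times the optimum of balanced partitioning.
 \end{enumerate}
\end{theo}

Table \ref{Tab: Comparison} sets the theorem beside the earlier results.
The algorithm of \cite{Lou14} outputs a partition, and part (a) also provides one.
Keep the $j-1$ sets of smallest volume and put all other nodes into one part.
This multiplies the bound on the conductance by at most $k/(k-j+1)$, which is at most $1/\epsilon$ for $j=\lceil(1-\epsilon)k\rceil$.

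\begin{table}[h]
 \centering
 \caption{Approximation ratios for fixed $\epsilon$.
 In the last two problems, $s$ is a $1/k$ fraction of the total volume or size.
 The ratio $O(\log n)$ is also available for them through \cite{Rac08}.}
 \label{Tab: Comparison}
 \begin{tabular}{lll}
  \toprule
  Problem & Earlier result & Theorem \ref{Theo: Main} \\
  \midrule
  $k$-way conductance & $O(\sqrt{\log n\log k})$ \cite{Lou14} & $O(\min\{\sqrt{\log n\log k},\log^{3/4}n\})$ \\
                      & with $(1-\epsilon)k$ sets & with $k$ sets \\
  \midrule
  Small-set expansion & $O(\sqrt{\log n\log k})$ \cite{Ban14} & $O(\log^{3/4}n)$ \\
  \midrule
  Balanced partitioning & $O(\sqrt{\log n\log k})$ \cite{Kra09} & $O(\log^{3/4}n)$ \\
  \bottomrule
 \end{tabular}
\end{table}

Three theorems enter the proof, and all three are proved in Section \ref{Sec: Auxiliary}.
Call a nonempty set $T\subseteq A$ a {\it $\tau$-piece} of $A$ if $\partial_A(T)\le\tau\mu(T)$.
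The first theorem finds more than half as many pieces as there are.

\begin{theo} \label{Theo: Split}
 There are a number $1\le\gamma=O(\alpha(k))$ and a procedure $\Split$ with the following property.
 For a nonempty $A\subseteq V$ and $\tau>0$, $\Split(A,\tau)$ finds a nonempty family of disjoint $\gamma\tau$-pieces of $A$.
 If $A$ has $j\le k$ disjoint $\tau$-pieces, the family has at least $(j+1)/2$ members.
\end{theo}

The second theorem recovers the missing half at the price of a constant factor.

\begin{theo} \label{Theo: Augment}
 Let $\lambda>0$, and let $\AC$ be a family of fewer than $k$ disjoint nonempty sets of conductance at most $\lambda$.
 A family $\AC'$ of disjoint nonempty sets, with $|\AC|\le|\AC'|\le k$, can be found such that
 \begin{enumerate}[{\normalfont (i)}]
  \item $\phi(A)\le2\lambda$ for every $A\in\AC'$,
  \item $\sum_{A\in\AC'}\phi(A)\le\sum_{A\in\AC}\phi(A)+4\lambda(|\AC'|-|\AC|)$, and
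  \item $|\AC'|\ge j$ for every $j\le k$ satisfying $32\gamma\rho_j\le\lambda$.
 \end{enumerate}
\end{theo}

The third theorem concerns the weighted form of small-set expansion considered in \cite{Ban14}.

\begin{theo} \label{Theo: Weighted}
 Let $\pi\ge0$ and $\sigma>0$ be node weights, and let $s>0$.
 Suppose that $T$ minimizes $\partial(T)/\pi(T)$ among the sets with $\sigma(T)\le s$ and $\pi(T)>0$.
 A set $A$ with $\sigma(A)\le(1+\epsilon)s$ and $\pi(A)>0$ can be found such that
 $\partial(A)/\pi(A)\le O_\epsilon(\log^{3/4}n)\cdot\partial(T)/\pi(T)$.
\end{theo}

\begin{proof}[(Proof of Theorem \ref{Theo: Main})]
 \fbox{Part (a)} \
 Let $G$ have $c$ connected components. If $c\ge k$, return $k$ of them.
 Otherwise, start from the family of components and apply Theorem \ref{Theo: Augment}
 with $\lambda=2^i/\mu(V)$ for $i=0,1,2,\ldots$, until there are $k$ sets.
 By (i), the output of one application is a valid input for the next.

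 For $c<j\le k$ we have $1/\mu(V)\le\rho_j\le1$.
 By (iii), the number of sets therefore reaches $j$ in an application with $\lambda\le64\gamma\rho_j$.
 In particular, there are $O(\log n)$ applications.
 By (i), (ii) and (\ref{Exp: Ncut}), the final sets satisfy
 \begin{equation} \label{Exp: Final}
  \max_i\phi(A_i)\le128\gamma\rho_k
  \quad\text{and}\quad
  \sum_i\phi(A_i)\le256\gamma\sum_{j\le k}\rho_j\le256\gamma\,\Ncut_k .
 \end{equation}

 \fbox{Part (b)} \
 Number these sets so that $A_k$ has the largest volume, and add all uncovered nodes to $A_k$.
 The enlarged set has at most $\sum_{i<k}\partial(A_i)$ boundary edges, and its volume is at least every $\mu(A_i)$.
 Its conductance is thus at most $\sum_{i<k}\phi(A_i)$, and the sum in (\ref{Exp: Final}) at most doubles.

 \fbox{Part (c)} \
 Apply Theorem \ref{Theo: Weighted} with $\pi=\sigma=\mu$.

 \fbox{Part (d)} \
 We use the covering method of \cite{Ban14}.
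 Let $\OPT$ be the optimum, let $\kappa$ be the ratio in Theorem \ref{Theo: Weighted}, and put $R=\lceil\log_2n\rceil$ and $\sigma\equiv1$.
 We build a list of sets.
 If $v$ lies in $i$ sets of the current list, let $\pi(v)=2^{-i}$ when $i<R$, and $\pi(v)=0$ otherwise.
 As long as $\pi\ne0$, some part $T$ of an optimal partition has $\partial(T)/\pi(T)\le2\OPT/\pi(V)$.
 So Theorem \ref{Theo: Weighted} gives a set $A$ with
 \[
  |A|\le(1+\epsilon)s,\qquad \pi(A)>0,\qquad \partial(A)\le2\kappa\,\OPT\cdot\pi(A)/\pi(V),
 \]
 which we append. After at most $nR$ steps, every node lies in at least $R$ sets.

 A step lowers $\pi(V)$ by at least $\pi(A)/2$, and $2^{-R}\le\pi(V)\le n$ before every step.
 Hence, the ratios $\pi(A)/\pi(V)$ sum to at most $2\log(n2^R)+1\le5R$,
 and the boundaries of the listed sets sum to at most $10R\kappa\,\OPT$.
 Order the list at random and assign each node to the first set containing it.
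 An edge is cut only if the first set that meets it contains just one of its ends.
 If the edge is on the boundary of $i$ sets, this has probability at most $i/R$.
 The expected number of cut edges is thus at most $10\kappa\,\OPT$.
 We repeat the ordering until the cut is at most $2/R$ times the sum of the boundaries.
\end{proof}

\section{Structure Theorem} \label{Sec: Structure}

\subsection{Proof Strategy}

The source of the exponent $3/4$ is the next theorem, which extracts one cluster from vectors of nearly equal length.

\begin{theo} \label{Theo: Structure}
 Let $0<\delta\le1/10$, let $\nu>0$ be node weights on a nonempty $U\subseteq V$, and put $m=\nu(U)$.
 Let $F$ be an admissible map on $U$ such that
 \begin{equation} \label{Exp: Spread}
  1\le\|F(u)\|^2\le2
  \quad\text{and}\quad
  \sum_{v\in U}\nu(v)\ip{F(u)}{F(v)}\le1
  \qquad\text{for every } u\in U.
 \end{equation}
 Then a set $S\subseteq U$ and a node $u\in S$ can be found such that
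 \[
  \frac{\partial_U(S)}{\nu(S)}\le C_\delta\,\alpha(m)\,\frac{\EC_U(F)}{m}
  \quad\text{and}\quad
  \nu\bigl(\{v\in S:\|F(v)-F(u)\|>\delta\}\bigr)\le\frac\delta4 .
 \]
\end{theo}

Condition (\ref{Exp: Spread}) says that a cluster has weight about one, so $m$ plays the role of the number of clusters.
The proof, in Section \ref{Sec: Proof of structure}, has three steps.

\begin{enumerate}[1.]
 \item We move the vectors slightly, so that the new length of an edge is at most $O(\sqrt{\log n})$ times its old \emph{squared} length.
 \item We weight each edge by the inverse of its new length and run the heat flow for time $t$.
       This produces sets of weight $e^{O(t)}$ and costs a factor of $O(1+\sqrt{(\log n)/t})$.
 \item Inside one of these sets, we cut out a random ball. Only $e^{O(t)}$ clusters remain, so this costs a factor of $O(\sqrt t)$.
\end{enumerate}
The costs of steps 2 and 3 are added, and the cost of step 1 multiplies their sum.
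The choice $t=\sqrt{\log n}$ gives $O(\log^{3/4}n)$.
Omitting step 2 gives the earlier bound $O(\sqrt{\log n\log m})$.

\subsection{Extension to Vectors of Arbitrary Length}

\begin{coro} \label{Coro: Rounding}
 Let $0<\delta\le1/10$, let $w>0$ be node weights on $U$, and let $F$ be an admissible map on $U$ with mass $m=w_F(U)>0$.
 Let either $b\equiv1$ and $\alpha=\alpha(n)$, or $b(u)=\|F(u)\|^{-2}$ and $\alpha=\alpha(m)$.
 Suppose that
 \[
  \sum_{v\in U}w(v)\ip{F(u)}{F(v)}\le b(u)\|F(u)\|^2\qquad\text{whenever } F(u)\ne0 .
 \]
 Then disjoint subsets of $U$ of total mass at least $(1-3\delta)m$ can be found,
 such that each of these sets $A$ has the following properties for some $u\in A$.
 \begin{enumerate}[{\normalfont (i)}]
  \item $\partial_U(A)\le O_\delta(\alpha)\cdot w(A)\,\EC_U(F)/m$.
  \item The numbers $\|F(v)\|^2$, $v\in A$, are positive and within a factor of $1+\delta$ of each other.
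  \item $w\bigl(\{v\in A:\ip{F(u)}{F(v)}<(1-\delta)\|F(u)\|^2\}\bigr)\le\delta b(u)$.
 \end{enumerate}
\end{coro}

\begin{proof}
 Choose $\xi\in[0,1)$ uniformly, and divide the nodes with $F(v)\ne0$ into shells
 \[
  Z_r=\{v:r\le\|F(v)\|^2<(1+\delta)r\},\qquad r=(1+\delta)^{i+\xi},\ i\in\mathbb Z .
 \]
 Consider an edge whose ends have squared lengths $p\ge q$.
 Charge it $p+q$ if its ends are not in a common shell.
 If $q\ge p/2>0$, this happens with probability at most $\log(p/q)/\log(1+\delta)\le4(p-q)/(\delta p)$.
 Otherwise, $p+q\le4(p-q)$.
 By (\ref{Exp: Origin}), the expected total charge is at most $8\EC_U(F)/\delta$.
 There are at most $n+1$ different divisions, and we take one whose charge obeys this bound.

 Fix a nonempty shell $Z=Z_r$. Let $b_0$ be the maximum of $b$ on $Z$, so that $b\ge b_0/2$ on $Z$.
 By (\ref{Exp: Origin}), the map $F/\sqrt r$ and the weights $\nu=w/(2b_0)$ satisfy (\ref{Exp: Spread}) on every subset of $Z$.
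 In particular, $\nu(v)\le1$ and $\nu(Z)\le n$. For the second choice of $b$, we also have $\nu(Z)\le m$.

 Start with $W=Z$.
 While $w(W)>\delta w(Z)$, apply Theorem \ref{Theo: Structure} to $W$ and remove the resulting set $A$ from $W$.
 This set satisfies (ii).
 It satisfies (iii) as well, because $\|F(v)-F(u)\|\le\delta\sqrt r$ implies $\ip{F(u)}{F(v)}\ge(1-\delta)\|F(u)\|^2$,
 and the other nodes of $A$ have $w$-weight at most $\delta b_0/2$.
 At the time of its removal,
 \[
  r\,\partial_W(A)\le\frac{C_\delta\,\alpha}{\delta}\cdot\EC_Z(F)\,\frac{w(A)}{w(Z)} .
 \]
 The sum of $\partial_Z(A)$ over the removed sets is at most twice the sum of $\partial_W(A)$.
 Write $r_A$ for the parameter of the shell containing $A$.
 Summing over the shells and adding the charges, we get
 \[
  \sum_A r_A\,\partial_U(A)\le O_\delta(\alpha)\cdot\EC_U(F).
 \]
 Since $w_F(A)\le2r_Aw(A)$, the sets that violate (i) have total mass at most $\delta m$ if the constant in (i) is large enough.
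 We discard them. The nodes that were never removed have mass at most $2\delta m$.
\end{proof}

\section{Proofs of Theorems \ref{Theo: Split}, \ref{Theo: Augment} and \ref{Theo: Weighted}} \label{Sec: Auxiliary}

Two of the theorems follow by applying Corollary \ref{Coro: Rounding} to suitable programs.

\begin{proof}[(Proof of Theorem \ref{Theo: Split})]
 For $j=1,\ldots,k$, look for an admissible map $F$ on $A$ such that
 \[
  \mu_F(A)=j,\qquad \EC_A(F)\le\tau j,\qquad \sum_{v\in A}\mu(v)\ip{F(u)}{F(v)}\le1\quad(u\in A).
 \]
 If $T_1,\ldots,T_j$ are disjoint $\tau$-pieces, this program is feasible:
 send $T_i$ to the $i$th unit vector divided by $\sqrt{\mu(T_i)}$, and send the other nodes to $0$.
 In particular, it is feasible for $j=1$, because $A$ is a piece of itself.

 Take the largest feasible $j$, and apply Corollary \ref{Coro: Rounding} with $w=\mu$, $b(u)=\|F(u)\|^{-2}$ and $\delta=1/10$.
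 By (i), the resulting sets are $O(\alpha(k))\tau$-pieces.
 By (iii) and the last constraint of the program, each has volume at most $(\frac1{1-\delta}+\delta)b(u)$.
 By (ii), each has mass at most $(1+\delta)(\frac1{1-\delta}+\delta)<4/3$.
 Their total mass is at least $0.7j$, so there are more than $j/2$ of them.
\end{proof}

\begin{proof}[(Proof of Theorem \ref{Theo: Weighted})]
 We try all positive values $h=2^i\pi(v)$ with $v\in V$ and $0\le i\le\lceil\log_2n\rceil$.
 One of them satisfies $\pi(T)\le h\le2\pi(T)$.
 For each $h$, minimize $\EC_V(F)$ over the admissible maps such that $\pi_F(V)\ge h/2$, $\sigma_F(V)\le s$, and, for all $u$,
 \[
  \sum_v\pi(v)\ip{F(u)}{F(v)}\le h\|F(u)\|^2,
  \qquad
  \sum_v\sigma(v)\ip{F(u)}{F(v)}\le s\|F(u)\|^2 .
 \]
 When this is feasible, apply Corollary \ref{Coro: Rounding} with
 $w=\pi/(2h)+\sigma/(2s)$, $b\equiv1$ and $\delta=\min\{1/18,\epsilon/4\}$.
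 By (iii) and the last constraint, every resulting set has $\sigma(A)\le s/(1-\delta)+2\delta s\le(1+\epsilon)s$.
 We return the one with the smallest ratio $\partial(A)/\pi(A)$.

 For the right value of $h$, the indicator of $T$ is feasible, so $\EC_V(F)\le\partial(T)$.
 Put $w'=\pi/(2h)$ and $m=w_F(V)$.
 Then $w'_F(V)\ge1/4$ and $m-w'_F(V)\le1/2$. Hence, $m\ge1/4$ and $w'_F(V)\ge m/3$.
 The uncovered nodes have mass at most $m/6$, so some resulting set has $w'_F(A)\ge w_F(A)/6$.
 By (ii), it satisfies $w(A)\le12w'(A)\le6\pi(A)/\pi(T)$.
 Now (i) gives $\partial(A)\le O_\epsilon(\alpha(n))\cdot\partial(T)\pi(A)/\pi(T)$.
\end{proof}

The proof of Theorem \ref{Theo: Augment} uses minimum cuts to improve sets, as in \cite{Lan04,And08}.
Li \cite{Li26} used such improvements, at a single conductance threshold and followed by a local count,
to obtain exactly $k$ sets in the higher-order Cheeger inequality.
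Our count is combinatorial, and it compares a local optimum with the optimal sets.

For $T\subseteq A$, let $\mathrm{out}_A(T)$ be the number of edges between $T$ and $V\setminus A$.
Call $A$ {\it $\lambda$-linked} if $\mathrm{out}_A(T)\le\partial_A(T)+\lambda\mu(T)$ for all $T\subseteq A$.
Since $\partial(T)=\partial_A(T)+\mathrm{out}_A(T)$,
\begin{equation} \label{Exp: Piece}
 \text{every $\tau$-piece of a $\lambda$-linked set has conductance at most } \lambda+2\tau .
\end{equation}
Let $\Trim_\lambda(U)$ be the largest minimizer of $\partial(X)-\lambda\mu(X)$ over $X\subseteq U$.
It is obtained from one minimum cut computation.

\begin{lemm} \label{Lemm: Trim}
 Let $\lambda>0$ and $X=\Trim_\lambda(U)$.
 \begin{enumerate}[{\normalfont (a)}]
  \item $X$ is $\lambda$-linked.
  \item $\lambda\mu(S\setminus X)\le\partial(S)$ for every $S\subseteq U$.
  \item If $U$ contains a set of conductance at most $\lambda$, then $X\ne\emptyset$.
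        If $\phi(U)\le\lambda$, then $\phi(X)\le\phi(U)$.
 \end{enumerate}
\end{lemm}

\begin{proof}
 For (a), compare $X$ with $X\setminus T$, whose boundary is $\partial(X)-\mathrm{out}_X(T)+\partial_X(T)$.
 For (b), compare $X$ with $X\cup S$, whose boundary is at most $\partial(X)+\partial(S)$.
 For (c), note that a set of conductance at most $\lambda$ does at least as well as the empty set.
 Finally, comparison with $U$ gives $(\lambda-\phi(X))\mu(X)\ge(\lambda-\phi(U))\mu(U)\ge(\lambda-\phi(U))\mu(X)$.
\end{proof}

\begin{proof}[(Proof of Theorem \ref{Theo: Augment})]
 Put $\tau=\lambda/(4\gamma)$.
 First replace every $A\in\AC$ by $\Trim_\lambda(A)$.
 By Lemma \ref{Lemm: Trim}, the sets stay nonempty, become $\lambda$-linked, and do not increase in conductance.
 Let $L$ always denote the set of nodes outside the current family.
 Perform the following two moves until neither succeeds.
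 \begin{enumerate}[1.]
  \item If $\Trim_\lambda(L)$ is nonempty, add it to the family.
  \item For a member $A$, let $X_A=\Trim_{\lambda/2}(A\cup L)$.
        If $X_A\neq\emptyset$ and $\Split(X_A,\tau)$ returns at least two sets, take two of them, $T_1$ and $T_2$,
        and replace $A$ by $\Trim_\lambda(T_1)$ and $\Trim_\lambda(T_2)$.
 \end{enumerate}
 In move 2, (\ref{Exp: Piece}) gives $\phi(T_i)\le\lambda/2+2\gamma\tau=\lambda$.
 So each move increases the number of members by one,
 and the members remain disjoint, nonempty, $\lambda$-linked and of conductance at most $\lambda$.

 Afterwards, make one last pass over the members.
 In it, replace $A$ by the sets of $\Split(A,\tau)$ whenever there are at least two of them.
 These sets have conductance at most $2\lambda$ by (\ref{Exp: Piece}).
 Throughout, we stop as soon as there are $k$ sets, dropping any surplus from the last replacement.

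 Property (i) is now clear.
 An operation that increases the number of members by $g\ge1$ creates at most $g+1\le2g$ sets, which gives (ii).

 To prove (iii), we may assume that the procedure did not stop early.
 Let $\AC_0$ be the family just before the last pass.
 Take disjoint sets $S_1,\ldots,S_j$ of conductance at most $\rho_j\le\tau/8$, and let $S$ be one of them.
 For $A\in\AC_0$, call a nonempty intersection $S\cap A$ {\it good} if it is a $\tau$-piece of $A$, and {\it bad} otherwise.
 Because $\sum_A\partial_A(S\cap A)\le\partial(S)$, the bad intersections have total volume at most $\partial(S)/\tau\le\mu(S)/8$.
 Let $S'$ be obtained from $S$ by removing them.
 As the members are $\lambda$-linked,
 \begin{equation} \label{Exp: Cleaned}
  \mu(S')\ge\tfrac78\mu(S),
  \qquad
  \partial(S')\le\partial(S)+\sum_{S\cap A\ \text{bad}}\mathrm{out}_A(S\cap A)
  \le2\partial(S)+\tfrac18\lambda\mu(S)\le\tfrac38\lambda\mu(S).
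 \end{equation}
 If $S$ had no good intersection, then $S'\subseteq L$ and $\phi(S')\le\lambda$, so move 1 would succeed.
 Thus, $S$ has at least one.

 Suppose that $S$ has exactly one good intersection, namely with $A$.
 Then $S'\subseteq A\cup L$.
 Lemma \ref{Lemm: Trim}(b) and (\ref{Exp: Cleaned}) give $\mu(S'\setminus X_A)\le\frac68\mu(S)$, so $\mu(S\cap X_A)\ge\mu(S)/8$.
 Since $\partial_{X_A}(S\cap X_A)\le\partial(S)\le\tau\mu(S)/8$, the set $S\cap X_A$ is a $\tau$-piece of $X_A$.
 If this happened for two of the $S_i$ with the same $A$, move 2 would succeed by Theorem \ref{Theo: Split}.

 Consequently, all but at most $|\AC_0|$ of the sets $S_i$ have two or more good intersections.
 Let $j_A\le j$ be the number of good intersections inside $A$. Then $\sum_Aj_A\ge2j-|\AC_0|$.
 By Theorem \ref{Theo: Split}, the number of sets after the last pass is at least
 \[
  \sum_{A\in\AC_0}\frac{j_A+1}{2}\ge\frac{(2j-|\AC_0|)+|\AC_0|}{2}=j . \qedhere
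 \]
\end{proof}

\section{Proof of Theorem \ref{Theo: Structure}} \label{Sec: Proof of structure}

In this section, $U$, $\nu$, $m$, $F$ and $\delta$ are as in the theorem, and $\zeta=\delta/3$.
We give one lemma for each of the three steps.
The first combines Fact \ref{Fact: ARV} with extension from a net,
a device familiar from the theory of metric embeddings (see, for example, \cite{Got11}).

\begin{lemm} \label{Lemm: Move}
 A map $Y$ from $U$ to the target space of $F$ can be found such that, for all $u,v\in U$,
 \[
  \|Y(u)-F(u)\|\le\zeta
  \quad\text{and}\quad
  \|Y(u)-Y(v)\|\le K\|F(u)-F(v)\|^2,
  \qquad\text{where } K=\frac{12C_0\sqrt{\log n}}{\zeta^2}.
 \]
\end{lemm}

\begin{proof}
 The conditions form a convex program in $Y$, so it suffices to prove that they are feasible.
 Apply Fact \ref{Fact: ARV} to $F(U)$ with $\Delta=\zeta^2/4$, and write $\psi_u$ for the image of $F(u)$. Then
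 \begin{equation} \label{Exp: Separation}
  \|F(u)-F(v)\|\ge\zeta/2\quad\Longrightarrow\quad\|\psi_u-\psi_v\|\ge3/K .
 \end{equation}
 Choose a maximal set $N\subseteq U$ with $\|\psi_u-\psi_v\|\ge\zeta/(2K)$ for distinct $u,v\in N$.
 On $N$, the map $\psi_u\mapsto F(u)$ is $K$-Lipschitz.
 For a pair with $\|F(u)-F(v)\|<\zeta/2$, this follows from the choice of $N$.
 For any other pair, it follows from (\ref{Exp: Separation}) and $\|F(u)-F(v)\|\le3$.

 Let $\Phi$ be an extension given by Fact \ref{Fact: Kirszbraun}, and put $Y(u)=\Phi(\psi_u)$.
 The second inequality of the lemma is immediate.
 Every $u\in U$ has some $v\in N$ with $\|\psi_u-\psi_v\|<\zeta/(2K)$.
 Then $\|Y(u)-F(v)\|\le\zeta/2$, and $\|F(u)-F(v)\|<\zeta/2$ by (\ref{Exp: Separation}).
 This gives the first inequality.
\end{proof}

For the next two lemmas, fix this map $Y$, and fix positive numbers $\Lambda$ and $\ell_e$, $e\in E(U)$, such that
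\begin{equation} \label{Exp: Lengths}
 \ell_{\{u,v\}}\ge\|Y(u)-Y(v)\|
 \quad\text{and}\quad
 \sum_{e\in E(U)}\ell_e\le\Lambda m .
\end{equation}
The second step adapts the trace argument of Arora et al.\ \cite{Aro15},
which finds a small sparse cut in a graph with many small eigenvalues.
We apply it to a Laplacian whose edge and node weights are both built from $\ell$.
With this choice, the Cheeger-type rounding gives a bound that is linear in $\Lambda$.

\begin{lemm} \label{Lemm: Heat}
 Let $m\ge4$ and $t>0$, and put $D=\sqrt{8(16+(\log n)/t)}$.
 Disjoint nonempty sets $P_1,P_2,\ldots\subseteq U$ can be found such that
 \[
  \nu(P_i)\le96e^{16t},\qquad\sum_i\nu(P_i)\ge m/2,\qquad\sum_i\partial_U(P_i)\le6D\Lambda m .
 \]
\end{lemm}

\begin{proof}
 Define $\eta(v)=\nu(v)+\Lambda^{-1}\sum_{e\in E(U):\,v\in e}\ell_e$. By (\ref{Exp: Lengths}), $\eta(U)\le3m$.
 We will show that, in any $W\subseteq U$ with $\nu(W)\ge m/2$, a nonempty set $P$ can be found with
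 \begin{equation} \label{Exp: One set}
  \eta(P)\le96e^{16t}\quad\text{and}\quad\partial_W(P)\le D\Lambda\,\eta(P).
 \end{equation}
 The lemma then follows by starting from $W=U$ and removing such sets until $\nu(W)<m/2$.
 Indeed, the sum of their boundaries in $U$ is at most $2D\Lambda\eta(U)$.

 Give the functions on $W$ the norms $\|f\|_p^p=\sum_{v\in W}\eta(v)|f(v)|^p$ and the corresponding inner product.
 Let $H$ be the self-adjoint operator with quadratic form
 \[
  Q(f)=\frac1\Lambda\sum_{e=\{u,v\}\in E(W)}\frac{(f(u)-f(v))^2}{\ell_e}.
 \]
 It is a weighted graph Laplacian, so $e^{-tH}$ maps nonnegative functions to nonnegative functions with the same $1$-norm.

 \medskip\noindent{\it There are many small eigenvalues.}
 Let $r$ be the number of eigenvalues of $H$ that are at most $16$, and let $\Pi$ project onto their eigenfunctions.
 We apply $Q$ and $\Pi$ to $Y$ coordinate by coordinate, summing the values of $Q$.
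 By (\ref{Exp: Lengths}), $Q(Y)\le m$, and hence
 $\sum_{v\in W}\eta(v)\|Y(v)-(\Pi Y)(v)\|^2\le m/16$.
 The vectors $(\Pi Y)(v)$ lie in a subspace $B$ of dimension at most $r$.
 Since $\nu\le\eta$ and $\zeta\le1/4$,
 \[
  \sum_{v\in W}\nu(v)\operatorname{dist}(F(v),B)^2\le2\zeta^2m+2\cdot\frac m{16}\le\frac m4 .
 \]
 On the other hand, $\sum_{v\in W}\nu(v)F(v)F(v)^\top$ has the same nonzero eigenvalues as
 the matrix with entries $\nu(v)\ip{F(u)}{F(v)}$.
 That matrix is nonnegative, and its row sums are at most one by (\ref{Exp: Spread}).
 So the eigenvalues are at most one, and the displayed sum is at least $\nu(W)-r\ge m/2-r$.
 We conclude that $r\ge m/4$.

 \medskip\noindent{\it Some column of the heat kernel is concentrated.}
 Let $Z(t)=\tr e^{-tH}$. Then $Z(0)\le n$ and $Z(t)\ge(m/4)e^{-16t}\ge e^{-16t}$.
 Since $\log Z$ is convex,
 \[
  \frac{\tr(He^{-tH})}{Z(t)}=-(\log Z)'(t)\le\frac{\log Z(0)-\log Z(t)}{t}\le16+\frac{\log n}{t}=\frac{D^2}8 .
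 \]
 For $z\in W$, put $f_z=e^{-tH/2}\mathbf 1_z/\sqrt{\eta(z)}$.
 The functions $\mathbf 1_z/\sqrt{\eta(z)}$ form an orthonormal basis, so
 \[
  \sum_z\|f_z\|_2^2=Z(t),\qquad
  \sum_zQ(f_z)\le\frac{D^2}8Z(t),\qquad
  \sum_z\|f_z\|_1^2=\eta(W)\le12e^{16t}Z(t).
 \]
 By averaging, some $f=f_z$ satisfies
 \begin{equation} \label{Exp: Column}
  \frac{4Q(f)}{D^2}+\frac{\|f\|_1^2}{24e^{16t}}\le\|f\|_2^2 .
 \end{equation}
 Let $\theta=\|f\|_2^2/(4\|f\|_1)$ and $g=\max\{f-\theta,0\}$.
 The support of $g$ has $\eta$-weight at most $\|f\|_1/\theta$, which is at most $96e^{16t}$ by (\ref{Exp: Column}).
 From $g^2\ge f^2-2\theta f$ we get $\|g\|_2^2\ge\|f\|_2^2/2$.
 Therefore, $Q(g)\le Q(f)\le D^2\|g\|_2^2/2$.

 \medskip\noindent{\it Some level set is sparse.}
 By the Cauchy--Schwarz inequality and the definition of $\eta$,
 \begin{align*}
  \sum_{\{u,v\}\in E(W)}|g(u)^2-g(v)^2|
  &\le\sqrt{\Lambda Q(g)}\ \Bigl(\sum_{e=\{u,v\}\in E(W)}\ell_e\,(g(u)+g(v))^2\Bigr)^{1/2}\\
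  &\le\sqrt{\Lambda Q(g)}\cdot\sqrt{2\Lambda}\,\|g\|_2\ \le\ D\Lambda\|g\|_2^2 .
 \end{align*}
 The left side equals $\int_0^\infty\partial_W(\{g^2>x\})\,dx$, while $\|g\|_2^2=\int_0^\infty\eta(\{g^2>x\})\,dx$.
 Hence, one of the nonempty level sets satisfies (\ref{Exp: One set}).
\end{proof}

The third step is a form of the Gaussian rounding used in \cite{Cha98,Chl06,Ban14}.
We include its short proof.

\begin{lemm} \label{Lemm: Ball}
 Let $P\subseteq U$ be nonempty, let $M\ge\max\{1,\nu(P)\}$, and put $\beta=\zeta^{-1}\sqrt{8\log(16M/\delta)}$.
 A set $S\subseteq P$ and a node $u\in S$ can be found such that
 \[
  \frac{\partial_U(S)}{\nu(S)}\le4\cdot\frac{\partial_U(P)+\beta\sum_{e\in E(P)}\ell_e}{\nu(P)}
  \quad\text{and}\quad
  \nu\bigl(\{v\in S:\|F(v)-F(u)\|>\delta\}\bigr)\le\frac\delta4 .
 \]
\end{lemm}

\begin{proof}
 Let $p_v$ be the Gaussian density with mean $\beta Y(v)$ and identity covariance.
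 Pinsker's inequality and a direct integration give
 \[
  \int|p_u-p_v|\le\beta\|Y(u)-Y(v)\|,
  \qquad
  \int\min\{p_u,p_v\}\le\int\sqrt{p_up_v}=e^{-\beta^2\|Y(u)-Y(v)\|^2/8}.
 \]
 Choose $u\in P$ with probability $\nu(u)/\nu(P)$.
 Then choose $z$ with density $p_u$, and $h$ uniformly from $[0,p_u(z)]$.
 Let $S=\{v\in P:p_v(z)\ge h\}$, which contains $u$.
 The pair $(z,h)$ has density $\nu(S)/\nu(P)$, so
 \[
  \mathbb E\,\frac{\partial_U(S)}{\nu(S)}
  =\frac1{\nu(P)}\iint\partial_U(S)\,dz\,dh
  =\frac1{\nu(P)}\Bigl(\partial_U(P)+\sum_{\{v,v'\}\in E(P)}\int|p_v-p_{v'}|\Bigr).
 \]
 Thus, the first inequality of the lemma fails with probability at most $1/4$.

 If $\|F(v)-F(u)\|>\delta$, then $\|Y(v)-Y(u)\|>\zeta$.
 Given $u$, such a node $v$ lies in $S$ with probability $\int\min\{p_u,p_v\}\le\delta/(16M)$.
 So the second inequality also fails with probability at most $1/4$.
 We repeat the sampling until both hold.
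\end{proof}

\begin{proof}[(Proof of Theorem \ref{Theo: Structure})]
 If $\EC_U(F)=0$, take any $u$ and $S=\{v\in U:F(v)=F(u)\}$.
 Otherwise, take $Y$ from Lemma \ref{Lemm: Move} and put
 \[
  \ell_{\{u,v\}}=K\Bigl(\|F(u)-F(v)\|^2+\frac{\EC_U(F)}{|E(U)|}\Bigr),
  \qquad
  \Lambda=\frac{2K\,\EC_U(F)}{m}.
 \]
 These numbers satisfy (\ref{Exp: Lengths}). Let $t=\sqrt{\log n}$ and $M_0=96e^{16t}$.

 \fbox{Case 1} \
 Suppose that $m\le M_0$.
 Apply Lemma \ref{Lemm: Ball} with $P=U$ and $M=m+2$.
 It gives $\partial_U(S)/\nu(S)\le4\beta\Lambda$ with $\beta=O_\delta(\sqrt{\log(m+2)})$.
 Since $m\le M_0$, we also have $\beta=O_\delta(\log^{1/4}n)$.

 \fbox{Case 2} \
 Suppose that $m>M_0$, so that $\alpha(m)=\log^{3/4}n$.
 Take the sets of Lemma \ref{Lemm: Heat}. By averaging, one of them, $P$, satisfies
 \[
  \frac{\partial_U(P)+\beta\sum_{e\in E(P)}\ell_e}{\nu(P)}\le\frac{6D\Lambda m+\beta\Lambda m}{m/2},
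 \]
 where $\beta$ corresponds to $M=M_0$.
 Lemma \ref{Lemm: Ball} gives $\partial_U(S)/\nu(S)\le8(6D+\beta)\Lambda$.
 Both $D$ and $\beta$ are $O_\delta(\log^{1/4}n)$.

 In either case, the theorem follows from $\Lambda=O_\delta(\sqrt{\log n})\cdot\EC_U(F)/m$.
\end{proof}

\section{Concluding Remarks}

We have shown that every graph admits an efficiently computable clustering into exactly $k$ groups
whose normalized cut is within $O(\log^{3/4}n)$ of the optimum.
In the notation of \cite{Miz19}, its average conductance is $O(\log^{3/4}n)\cdot\bar\phi_k(G)$,
however small the gap may be.
Eigenvalues still drive the analysis, but they belong to a Laplacian whose weights are chosen by a semidefinite program.

Several questions remain.
We do not know whether the exponent $3/4$ is best possible, even for the programs used here.
The natural target is $O(\sqrt{\log n})$ for all $k$, since anything smaller would improve on \cite{Aro09} for $k=2$.
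Part (a) of Theorem \ref{Theo: Main} concerns disjoint sets,
and it does not give the same ratio for the largest conductance in a partition into exactly $k$ parts.
Parts (c) and (d) need the slack $1+\epsilon$, so they do not improve the ratio for exact minimum bisection.
Finally, it would be useful to obtain the edge weights from flow computations alone,
which would bring the running time closer to that of ordinary spectral clustering.

\end{document}
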